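# Strong optimality of bang-bang controls in semilinear problems: a proof with a continuous test function

Claude

*Autonomous unpublished manuscript*

**Abstract:** We give a short proof of Felgenhauer's Riccati type criterion for strong local optimality. It concerns problems with a semilinear state equation, box constraints on the control and free terminal state, and extremals whose switching functions have finitely many zeros, all of them interior and simple. Any number of control components may switch simultaneously. An explicit formula turns the discontinuous matrix solution of the criterion into a Lipschitz function vanishing at the switching points, after which one pointwise estimate finishes the proof. The same estimate yields quadratic $L_1$ growth in the control under semi-definite versions of the matrix conditions.

**Keywords:** bang-bang control, multiple switches, strong local minimum, Riccati equation, quadratic growth.

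## 1. Introduction

Second-order sufficient conditions for bang-bang controls have been obtained from quadratic forms on critical cones (Milyutin and Osmolovskii, 1998; Maurer and Osmolovskii, 2004) and from fields of extremals (Agrachev, Stefani and Zezza, 2002). Poggiolini and Spadini (2010) extend the second method to one double switch, and Agrachev and Motta (2026) develop it for piecewise regular extremals. Growth estimates in $L_1$ under hypotheses on the second variation are studied in Felgenhauer (2015), Casas, Wachsmuth and Wachsmuth (2018), and Osmolovskii and Veliov (2020).

Our subject is the main result of Felgenhauer (2005), Theorem 5.1 of that paper. It treats semilinear systems with arbitrary multiple switches, and its hypothesis is a matrix equation whose solution $Q$ jumps at each switching point. Immediately after a switch, $Q$ is too large to be dominated by the switching function. The original proof therefore perturbs the equation to a strict inequality, continues its solutions beyond their intervals, and delays each jump by a small time $\delta$. It then estimates separately near and away from the switches, with a radius depending on $\delta$, and applies a duality theorem for discontinuous test functions.

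We replace these steps by one formula, (9) below, which *spreads each jump over the whole of the following arc*. Since the jump is positive definite, spreading it produces the required strict inequality. The resulting matrix is also continuous and vanishes at every switch, so the switching function dominates it on all of $[0,1]$. What remains is Taylor's formula and one integration. No result on optimality conditions is invoked.

The other ingredients are known. Quadratic test functions in the duality scheme of Klötzler (1979) are used by Maurer and Pickenhain (1995). Comparing the mixed term with the switching function, one component at a time, is the idea of Lemma 5.2 in Felgenhauer (2005). Our matrix conditions resemble those of Jacobson (1970) for singular arcs, where the mixed term has to vanish along the entire arc. To our knowledge, the reduction (9) has not been used for this theorem before.

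Section 2 fixes the setting, and Section 3 proves the theorem. Section 4 is a supplement on semi-definite conditions, which also covers the convex case of Felgenhauer (2005).

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_q$ for the norm of $L_q(0,1)$, and $W^1_\infty$ for the Lipschitz functions. The symbols $\succ$ and $\succeq$ compare quadratic forms, and $B_i$ is the $i$-th column of $B$.

## 2. The problem. Assumptions on the extremal

Let $k:\mathbb R^n\to\mathbb R$ and $f:[0,1]\times\mathbb R^n\to\mathbb R^n$ be of class $C^2$, and let $B:[0,1]\to\mathbb R^{n\times m}$ be of class $C^1$. Problem (P) is to minimize $J(x,u)=k(x(1))$ over the *admissible* pairs, that is, over $(x,u)\in W^1_\infty\times L_\infty$ with

$$\dot x=f(t,x)+B(t)u\quad\text{a.e.},\qquad x(0)=a, \tag{1}$$

$$|u_i(t)|\le 1\quad\text{a.e.},\qquad i=1,\dots,m. \tag{2}$$

Fix an admissible pair $(x^0,u^0)$ and put $A(t)=\nabla_x f(t,x^0(t))$. The adjoint function $p$ and the switching function $\sigma$ are given by

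$$\dot p=-A^Tp,\qquad p(1)=\nabla k(x^0(1)),\qquad \sigma=B^Tp. \tag{3}$$

Both are of class $C^1$. We suppose that $(x^0,u^0)$ is an *extremal*: for almost every $t$, the value $u^0(t)$ minimizes $\sigma(t)^Tu$ over $[-1,1]^m$.

**Assumption 2.1.** *Each set $\Sigma_i=\{t\in[0,1]:\sigma_i(t)=0\}$ is finite and contained in $(0,1)$.*

**Assumption 2.2.** *For every $i$, the derivative $\dot\sigma_i$ has no zero in $\Sigma_i$.*

The sets $\Sigma_i$ need not be disjoint. We list their union as $t_1<\dots<t_l$, where $l=0$ is allowed, and put $t_0=0$, $t_{l+1}=1$. For an admissible pair $(x,u)$ we always write

$$y=x-x^0,\qquad v=u-u^0,\qquad \Delta J=J(x,u)-J(x^0,u^0).$$

The assumptions enter through two facts. First, $u_i^0=-\operatorname{sign}\sigma_i$ a.e., so that (2) gives

$$\sigma_iv_i=|\sigma_i|\,|v_i|\quad\text{a.e.} \tag{4}$$

Second, for every scalar or vector Lipschitz function $h$ on $[0,1]$,

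$$h=0\ \text{ on }\Sigma_i\quad\Longrightarrow\quad |h|\le C|\sigma_i|\ \text{ on }[0,1]\ \text{ for some } C>0. \tag{5}$$

Indeed, near a point $\tau\in\Sigma_i$ we have $|h(t)|=O(|t-\tau|)$ and $|\sigma_i(t)|\ge\frac12|\dot\sigma_i(\tau)||t-\tau|$. Outside these finitely many neighborhoods, $|\sigma_i|$ has a positive lower bound.

Finally, let

$$W(t)=\sum_{j=1}^n p_j(t)\nabla_x^2f_j(t,x^0(t)),\qquad K=\nabla^2k(x^0(1)).$$

Thus $W$ is the Hessian in $x$ of the Hamiltonian $p^T(f+Bu)$ along the extremal. For matrix functions we use the operator

$$\mathcal LQ=\dot Q+QA+A^TQ. \tag{6}$$

## 3. Strong local optimality. A test function without jumps

**Theorem 3.1** (Felgenhauer, 2005, Theorem 5.1). *Let the extremal $(x^0,u^0)$ satisfy Assumptions 2.1 and 2.2. Suppose that on the intervals $[t_s,t_{s+1}]$, $s=0,\dots,l$, there are Lipschitz solutions $Q_s$ of*

$$\mathcal LQ_s+W=0 \tag{7}$$

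*such that*

- (i) $Q_s(t_{s+1})=0$ *for* $s=0,\dots,l-1$,
- (ii) $Q_s(t_s)\succ0$ *for* $s=1,\dots,l$,
- (iii) $K-Q_l(1)\succ0$.

*Then there are $c,\epsilon>0$ such that every admissible pair with $\|x-x^0\|_\infty\le\epsilon$ satisfies*

$$J(x,u)-J(x^0,u^0)\ \ge\ c\,\|x-x^0\|_2^2+\frac12\int_0^1\sigma^T(u-u^0)\,dt. \tag{8}$$

*In particular, $(x^0,u^0)$ is a strict strong local minimizer of* (P).

The original statement has only the first term on the right of (8). By (4), the second term is positive unless $u=u^0$ a.e.

We may take the $Q_s$ symmetric, since their symmetric parts satisfy the same hypotheses. The first lemma removes the jumps.

**Lemma 3.1.** *Under the hypotheses of Theorem 3.1, there are a symmetric Lipschitz matrix function $P$ on $[0,1]$ and a number $\gamma>0$ with*

$$P(t_1)=\dots=P(t_l)=0,\qquad \mathcal LP+W\succeq\gamma I\ \text{ a.e.},\qquad K-P(1)\succeq\gamma I.$$

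*Proof.* Put $D_0=I$ and $D_s=Q_s(t_s)$ for $s\ge1$. Let $Z_s=\Phi_sD_s\Phi_s^T$, where $\dot\Phi_s=-A^T\Phi_s$ and $\Phi_s(t_s)=I$. Then $\mathcal LZ_s=0$ and $Z_s(t_s)=D_s$. Moreover, $Z_s\succ0$ by (ii), because $\Phi_s$ is invertible. Define

$$P(t)=Q_s(t)-\frac{t_{s+1}-t}{t_{s+1}-t_s}\,Z_s(t),\qquad t\in[t_s,t_{s+1}]. \tag{9}$$

At $t_1,\dots,t_l$, the value from the left is zero by (i), and the value from the right is zero by the choice of $D_s$. Hence $P$ is well defined and Lipschitz. By (7) and (iii),

$$\mathcal LP+W=\frac{Z_s}{t_{s+1}-t_s}\succ0\ \text{ on }(t_s,t_{s+1}),\qquad K-P(1)=K-Q_l(1)\succ0. \tag{10}$$

Each $Z_s$ is continuous and positive definite on the closed interval, so a common bound $\gamma>0$ exists. ∎

The second lemma estimates the cost by means of any such matrix.

**Lemma 3.2.** *Let Assumptions 2.1 and 2.2 hold, and let $P$ be a symmetric Lipschitz matrix function with $PB_i=0$ on $\Sigma_i$ for each $i$. For every $\eta>0$ there is $\epsilon>0$ such that all admissible pairs with $\|y\|_\infty\le\epsilon$ satisfy*

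$$2\Delta J\ge\int_0^1\Big(y^T(\mathcal LP+W-\eta I)y+\sigma^Tv\Big)dt+y(1)^T\big(K-P(1)-\eta I\big)y(1). \tag{11}$$

*Proof.* Write $g=f(t,x)-f(t,x^0)$, so that $\dot y=g+Bv$. The function $S=p^Ty+\frac12y^TPy$ is Lipschitz in $t$, with $S(0)=0$. By (3), almost everywhere,

$$\dot S=\Big[p^T(g-Ay)+y^TPg+\tfrac12y^T\dot Py\Big]+\sum_{i=1}^m\big(\sigma_i+y^TPB_i\big)v_i. \tag{12}$$

Taylor's formula gives $p^T(g-Ay)=\frac12y^TWy+o(|y|^2)$ and $g=Ay+o(|y|)$, uniformly in $t$. The bracket in (12) therefore equals $\frac12y^T(\mathcal LP+W)y+o(|y|^2)$.

By (5), there is $C>0$ with $|PB_i|\le C|\sigma_i|$ for all $i$. If $\epsilon\le1/(2C)$, then $|y^TPB_i|\le\frac12|\sigma_i|$, and by (4) the sum in (12) is at least $\frac12\sigma^Tv$.

At the terminal time, $p(1)=\nabla k(x^0(1))$ and Taylor's formula give

$$\Delta J=S(1)+\tfrac12y(1)^T\big(K-P(1)\big)y(1)+o(|y(1)|^2). \tag{13}$$

Decrease $\epsilon$ until the remainders in the bracket and in (13) are bounded in absolute value by $\frac\eta2|y(t)|^2$ and $\frac\eta2|y(1)|^2$, respectively. Inserting $S(1)=\int_0^1\dot S\,dt$ into (13) gives (11). ∎

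*Proof of Theorem 3.1.* Apply Lemma 3.2 to the matrix $P$ of Lemma 3.1, with $\eta=\gamma/2$. This yields (8) with $c=\gamma/4$. ∎

## 4. Growth in the control. Semi-definite case

Definiteness was needed above only to absorb the Taylor remainders. The term $\int\sigma^Tv\,dt$ can absorb them as well, which leads to the following supplement.

**Theorem 4.1.** *Let the extremal $(x^0,u^0)$ satisfy Assumptions 2.1 and 2.2, together with one of the following conditions.*

*(a) Equation (7) has symmetric Lipschitz solutions $Q_s$ on $[t_s,t_{s+1}]$, $s=0,\dots,l$, with*

- (i′) $Q_{s-1}(t_s)B_i(t_s)=0$ *whenever* $t_s\in\Sigma_i$,
- (ii′) $Q_s(t_s)-Q_{s-1}(t_s)\succeq0$ *for* $s=1,\dots,l$,
- (iii′) $K-Q_l(1)\succeq0$.

*(b) $K\succeq0$, and $W(t)\succeq0$ for all $t\in[0,1]$.*

*Then there are $c,\epsilon>0$ such that every admissible pair with $\|x-x^0\|_\infty\le\epsilon$ satisfies*

$$J(x,u)-J(x^0,u^0)\ge c\,\big(\|x-x^0\|_\infty^2+\|u-u^0\|_1^2\big). \tag{14}$$

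We need two standard estimates. The second goes back at least to Felgenhauer (2003); the short proofs are included for completeness. Put $G=\int_0^1\sigma^Tv\,dt$.

**Lemma 4.1.** *Under Assumptions 2.1 and 2.2, there are $c_1,c_2>0$ such that all admissible pairs with $\|y\|_\infty\le1$ satisfy*

$$\|y\|_\infty\le c_1\|v\|_1,\qquad \|v\|_1^2\le c_2\,G. \tag{15}$$

*Proof.* For $|y|\le1$ we have $|\dot y|\le\Lambda(|y|+|v|)$ with a fixed constant $\Lambda$. Since $y(0)=0$, Gronwall's inequality gives the first estimate.

Next, apply (5) to $h(t)=\operatorname{dist}(t,\Sigma_i\cup\{0\})$. It shows that for some $\mu>0$, all $i$ and all $\delta>0$, the set $\{|\sigma_i|\le\delta\}$ has measure at most $\mu\delta$. From $|v_i|\le2$ and (4) we obtain

$$\int_0^1|v_i|\,dt\le2\mu\delta+G/\delta.$$

If $G>0$, take $\delta=\sqrt G$; if $G=0$, let $\delta\to0$. Summation over $i$ gives $\|v\|_1\le m(2\mu+1)\sqrt G$. ∎

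*Proof of Theorem 4.1.* In case (b), let $P=0$. In case (a), define $P$ by (9), now with $D_0=0$ and $D_s=Q_s(t_s)-Q_{s-1}(t_s)$ for $s\ge1$. Both one-sided values of $P$ at $t_s$ equal $Q_{s-1}(t_s)$, so $P$ is Lipschitz. Also $Z_s\succeq0$ by (ii′), and the identities in (10) remain valid. In either case,

$$PB_i=0\ \text{ on }\Sigma_i,\qquad \mathcal LP+W\succeq0\ \text{ a.e.},\qquad K-P(1)\succeq0.$$

Apply Lemma 3.2 with $\eta=1/(4c_1^2c_2)$, and take $\epsilon\le1$. Together with (15), it gives

$$2\Delta J\ \ge\ G-2\eta\|y\|_\infty^2\ \ge\ G-2\eta c_1^2c_2G\ =\ G/2.$$

Since $\|y\|_\infty^2+\|v\|_1^2\le(1+c_1^2)c_2G$ by (15), the estimate (14) follows. ∎

**Remark 4.1.** The hypotheses of Theorem 3.1 imply (a), so (14) holds under them too. Case (b) contains Theorem 4.1 of Felgenhauer (2005), because convexity of $k$ at $x^0(1)$ implies $K\succeq0$. Condition (i′) is proposed in Remark 5.1 of that paper. We pair it with the jump condition (ii′), which is the form in which (ii) enters the original argument; see inequality (31) there.

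## References

AGRACHEV, A.A. and MOTTA, M. (2026) Second order optimality conditions for piecewise regular extremals in Optimal Control. Preprint, arXiv:2607.10434.

AGRACHEV, A.A., STEFANI, G. and ZEZZA, P.L. (2002) Strong optimality for a bang-bang trajectory. *SIAM J. Control Optim.* **41**, 991–1014.

CASAS, E., WACHSMUTH, D. and WACHSMUTH, G. (2018) Second-order analysis and numerical approximation for bang-bang bilinear control problems. *SIAM J. Control Optim.* **56**; arXiv:1707.06880.

FELGENHAUER, U. (2003) On stability of bang-bang type controls. *SIAM J. Control Optim.* **41** (6), 1843–1867.

FELGENHAUER, U. (2005) Optimality properties of controls with bang-bang components in problems with semilinear state equation. *Control and Cybernetics* **34** (3).

FELGENHAUER, U. (2015) Note on local quadratic growth estimates in bang-bang optimal control problems. *Optimization* **64** (3), 521–537.

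JACOBSON, D.H. (1970) Sufficient conditions for nonnegativity of the second variation in singular and nonsingular control problems. *SIAM J. Control* **8**, 403–423.

KLÖTZLER, R. (1979) On a general conception of duality in optimal control. *Lect. Notes Math.* **703**, 189–196, Springer, New York.

MAURER, H. and OSMOLOVSKII, N.P. (2004) Second order sufficient conditions for time-optimal bang-bang control. *SIAM J. Control Optim.* **42** (6), 2239–2263.

MAURER, H. and PICKENHAIN, S. (1995) Second order sufficient conditions for optimal control problems with mixed control-state constraints. *J. Optim. Theory Appl.* **86**, 649–667.

MILYUTIN, A.A. and OSMOLOVSKII, N.P. (1998) *Calculus of Variations and Optimal Control*. Amer. Math. Soc., Providence, Rhode Island.

OSMOLOVSKII, N.P. and VELIOV, V.M. (2020) Metric sub-regularity in optimal control of affine problems with free end state. *ESAIM: Control Optim. Calc. Var.* **26**, article 47.

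POGGIOLINI, L. and SPADINI, M. (2010) Bang-bang trajectories with a double switching time: sufficient strong local optimality conditions. Preprint, arXiv:1010.1149.
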